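# Prediction-Powered E-Values with Square-Root Many Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Labels are expensive, while predictions of them are cheap but cannot be trusted. Prediction-powered e-values combine the two for general hypotheses, yet it has remained unclear how many labels are needed to match a fully labelled analysis. We prove a square-root law. Consider any test of a specified conditional distribution for a finite-valued label with no rare values. If it needs $n$ labelled samples, it can be replaced by an e-value that uses $O(\sqrt n)$ labels and $n\,\mathrm{polylog}\,n$ predictions, whatever the complexity of the test or the dimension of the covariates. This e-value is valid for arbitrary predictions, even those of an adversary who has seen every label. It retains power when the predictions err at rate $O(1/\sqrt n)$. Both square-root orders are optimal. The proof rests on a converse, up to noise, of Marton's transport inequality and of Talagrand's convex distance inequality.

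## 1. Introduction

Many statistical analyses are limited by the cost of one variable, such as a diagnosis or an expert's verdict. Often a model can predict that variable from a raw record at little cost. Prediction-powered inference (Angelopoulos et al., 2023; Zrnic & Candès, 2024) uses a few true labels to make conclusions drawn from such predictions valid.

Csillag et al. (2025) took this idea beyond Z-estimation by debiasing the factors of an e-value. Their power guarantee is relative to a base e-value that has already been shrunk to fit the labelling budget, and whose bets cannot use uncollected labels. This leaves a basic question open: if a test needs $n$ labels, how many does it need when good predictions are available?

For a mean, the answer is familiar from election audits. Checking accurate machine records takes about the square root of the number of ballots that polling takes (Lindeman & Stark, 2012). Recent work optimizes label collection for particular decision and monitoring problems (Zhou et al., 2026; Cao, 2026), or bets on predictions under shift assumptions (Tenzer et al., 2026). There are also wrappers for broad classes of procedures (Miao & Lu, 2024; Bashari et al., 2025), and protocols for verifying a learner with few labels (Goldwasser et al., 2021). To our knowledge, none gives a polynomial saving for arbitrary tests, whose sample size may be spent mostly on discovering where the signal lies.

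There is a second difficulty. A model may have been trained on the records under study, or its owner may want a particular verdict. Each prediction can then depend on all the labels. General reductions from such adversaries to independent ones cost a polynomial factor in data (Blanc & Valiant, 2025), and polynomial gaps between the two do occur (Canonne et al., 2023).

We overcome both difficulties. **Every test of a specified conditional law, for labels without rare values, has a prediction-powered counterpart that needs only square-root many labels and is valid however the predictions were produced.**

**Our contributions**

1. We turn any such $n$-sample test into an e-value that uses $O(\sqrt n\log(1/\alpha))$ labels at error level $\alpha$, and nearly linearly many predictions. For binary labels we give a lower bound that matches up to an absolute constant.
2. We prove a converse to the inequalities of Marton (1996) and Talagrand (1995) on the discrete cube. It says that any evidence that survives noise is witnessed by convex distance, and can therefore be checked with few queries.
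3. We give a version for arbitrary e-values that holds sequence by sequence. For predictions that cannot see future labels, we also obtain the law for product e-values under composite nulls.

## 2. A General Method

We first state the result for tests, then present the inequality behind it, and then turn to general e-values. Proofs are in Appendix A. Throughout, $|\cdot|$ is the Euclidean norm and $C$ is an absolute constant that may change between occurrences.

### 2.1 Hypothesis testing

Each unit has covariates $Z_i$ in an arbitrary measurable space, a costly label $Y_i$ in a set $\mathcal Y$ of size $k\ge2$, and a prediction $\hat Y_i\in\mathcal Y$. The covariates are the cheap variables that the hypothesis concerns. The predictor may use much richer input, so it can be accurate even though $Y_i$ is uncertain given $Z_i$. For a known kernel $p$, we test
$$H_0:\ \text{given all covariates, the labels are independent with } Y_i\sim p(\cdot\mid Z_i).$$

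We allow *arbitrary predictions*. They may depend on all covariates and labels, including future ones, and on everything the analyst has done so far. They only cannot foresee the analyst's fresh random choice of labels to collect.

Let $\phi:(\mathcal Z\times\mathcal Y)^n\to[0,1]$ be any test, for instance the indicator that some e-value exceeds $3$. We say that $\phi$ *detects* a law $Q$ of $(Z,Y)$ if
$$\mathbb E_{Q^n}\phi\ge\tfrac23\qquad\text{and}\qquad \mathbb E_{Q_0^n}\phi\le\tfrac13,\qquad\text{where } Q_0=Q_Z\otimes p .$$
Our procedure works in batches and reports $E^{\rm ppi}_r$ after $r$ of them.

**Theorem 2.1.** *Suppose that $p(\ell\mid z)\ge\gamma>0$ for all $\ell,z$, and that $n\ge1/\gamma$. Put $\bar n=nk/\gamma$. For every test $\phi$, Algorithm 1 uses*
$$N\le C\,\bar n\log^{200}\bar n\ \text{ predictions}\qquad\text{and at most}\qquad m\le C\sqrt{\bar n}\ \text{ labels}$$
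*per batch, and has the following properties for all $\alpha\in(0,1)$.*

*(i) Under $H_0$, with arbitrary predictions, $\mathbb E[E_r^{\rm ppi}]\le1$ for all $r$, and $\mathbb P[\sup_rE_r^{\rm ppi}\ge1/\alpha]\le\alpha$.*

*(ii) Suppose the triples $(Z_i,Y_i,\hat Y_i)$ are i.i.d. and $\phi$ detects the law $Q$ of $(Z,Y)$. Suppose also that $Q(\ell\mid z)\ge\gamma$ for all $\ell,z$, and that $\mathbb P[\hat Y\ne Y\mid Z]\le1/(20m)$. Then $\mathbb E\log E_r^{\rm ppi}\ge r$, and $\mathbb P[E_r^{\rm ppi}\ge1/\alpha]\ge1-\alpha$ whenever $r\ge4\log(1/\alpha)$.*

The procedure does not know $Q$, so a single e-value serves all of these alternatives. Section 3.1 shows that neither the label count nor the tolerated error rate can be improved in order.

The theorem is about label complexity only. The construction solves a convex program of exponential size, and the exponent $200$ is crude.

### 2.2 From noise-robust tests to audits

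Let $U$ be the uniform law on $\Omega=\{-1,1\}^N$, and write $H(\mu)=\mathrm{KL}(\mu\Vert U)$. The noise operator $T_\rho$ keeps each bit with probability $\rho$ and otherwise replaces it by a fair bit, independently across coordinates. It acts on laws as $\mu T_\rho$ and on functions as $T_\rho f$.

For $x\in\Omega$ and a law $\kappa$ on $\Omega$, let $\delta(x,\kappa)$ be the vector with entries $\kappa\{y:y_i\ne x_i\}$. Talagrand's convex distance and Marton's cost are
$$d(x,A)=\min_{\kappa(A)=1}|\delta(x,\kappa)|,\qquad \mathcal M(\mu,\nu)=\min_{K:\ \mu K=\nu}\ \mathbb E_{x\sim\mu}\,|\delta(x,K(\cdot\mid x))|^2,$$
where $K$ ranges over Markov kernels.

Convex distance yields audits. Suppose the vector $\delta^*$ attains $d(x,A)>0$. It is the shortest vector in a convex set, so $\sum_{i:y_i\ne x_i}\delta_i^*\ge|\delta^*|^2$ for every $y\in A$. An index $I$ drawn with probabilities proportional to $\delta^*$ therefore satisfies
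$$\mathbb P[y_I\ne x_I]\ \ge\ \frac{|\delta^*|^2}{\sum_i\delta^*_i}\ \ge\ \frac{d(x,A)}{\sqrt N}\qquad\text{for every }y\in A. \tag{1}$$
This is a randomized certificate in the sense of Aaronson (2008). To use it, we need evidence against the null to imply a large convex distance from the typical null data.

The classical results run the other way. Marton's inequality gives $\mathcal M(\mu,U)\le2H(\mu)$, and Talagrand's gives $U(A)\,U\{d(\cdot,A)\ge D\}\le e^{-D^2/4}$. Their literal converses are false, as parity constraints show. In Gaussian space, noise gives a converse for the quadratic Wasserstein cost (Bobkov et al., 2001). Marton's cost is much weaker, since changing $\sqrt N$ well-hidden bits costs only $O(1)$. Nevertheless, a converse holds.

**Theorem 2.2.** *There are absolute constants $C_0\ge1$ and $N_0$ such that, for $N\ge N_0$, $0<\rho\le(\log N)^{-100}$, and all laws $\mu,\nu$ on $\Omega$,*
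$$H(\mu T_\rho)\le C_0\,\rho^2\Big(H(\nu)+\mathcal M(\mu,\nu)+\frac1N\Big).$$

A logarithmic restriction on $\rho$ is necessary (Appendix B). In the consequences below, $N$ and $\rho$ are as in the theorem and $\Lambda=C_0\rho^2$. We enlarge $N_0$ so that $\Lambda\le1/32$ and $N\ge16$.

**Corollary 2.3.** *Let $B\subseteq\Omega$ satisfy $0<U(B)\le1/16$, and put $D^2=\log(1/U(B))/(16\Lambda)$. There is a set $A$ with $U(A)\ge1-e^{-D^2}$ such that*
$$T_\rho\mathbf 1_B(x)\ge\tfrac12\quad\Longrightarrow\quad d(x,A)\ge D .$$

This suggests a procedure. We encode the labels as bits that are fair under $H_0$, use the surplus of cheap data to make $\phi$ robust to noise, and audit the resulting evidence. With $C_1=10^5$ and $C_2$ a large absolute constant, set
$$N=\lceil C_2\bar n\log^{200}\bar n\rceil,\qquad \rho^2=\frac{C_1\bar n}{N},\qquad D_0=(8\Lambda)^{-1/2},\qquad m=\Big\lceil \frac{4\sqrt N}{D_0}\Big\rceil .$$

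> **Algorithm 1.** Start from $E_0^{\rm ppi}=1$. For each batch of $N$ units:
>
> 1. Draw $L_i$ uniform on $\mathcal Y$ and $V_i$ uniform on $[-1,1]$, all independent. Define $\mathrm{bit}_i(\ell)=\operatorname{sign}\big(\tfrac12(\mathbf 1[\ell=L_i]-p(L_i\mid Z_i))-V_i\big)$, and put $x_i=\mathrm{bit}_i(\hat Y_i)$.
> 2. From $\phi$ and $(Z_i,L_i)_{i\le N}$, form the region $B$ of Equation (7). Let $A$ be given by Corollary 2.3 if it applies, and let $A=\Omega$ otherwise.
> 3. If $d(x,A)<D_0$, the batch fails. Otherwise draw $m$ independent indices as in (1) and collect their labels. The batch passes if all of them agree with their predictions.
> 4. Multiply the e-value by $17/2$ if the batch passes, and by $1/2$ if it fails.

### 2.3 General e-values

The same inequality gives a statement that assumes nothing about the alternative. It therefore also covers trends, change-points and dependent data.

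**Theorem 2.4.** *Let the null say that the labels $y\in\Omega$ are uniform, and let $F>0$ be any e-value for it. There is an e-value $E^{\rm ppi}$, computed from predictions $x\in\Omega$ and randomly collected labels, that is valid for arbitrary predictions. Whenever $x=y$,*
$$\log E^{\rm ppi}\ge (T_\rho\log F)(y)-\Lambda,$$
*and the expected number of collected labels is at most $\sqrt{2\Lambda N\,(\Lambda+\log E^{\rm ppi})}$.*

Here $\Lambda N$ is, up to a constant, the effective sample size of the noisy data. The label cost is thus the geometric mean of sample size and evidence.

### 2.4 The composite case

If predictions cannot anticipate future labels, an elementary argument handles composite nulls. Let the null say that, given all earlier data, predictions and coins, the law of $(Z_t,Y_t)$ lies in a class $\mathcal P$. Let $E_t=\prod_{i\le t}e_i(Z_i,Y_i)$. Each $e_i$ may depend on all earlier covariates and labels, and is an e-value for $\mathcal P$ for every value of that history.

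**Proposition 2.5.** *There is a prediction-powered test supermartingale for this null such that $E_t^{\rm ppi}\ge E_t/4$ whenever the predictions are correct. Suppose they are correct, and that each label value has probability at least $\gamma$ given $Z_t$ and the past. If we stop at time $n$, or earlier upon reaching $1/\alpha$, the expected number of labels is at most $9\sqrt{n\log(3/\alpha)/\gamma}$.*

This construction learns its bets from past predictions, and so it can fail under the conditions of Theorem 2.1. Suppose we bet that the second label of a pair repeats the first. A predictor that copies the second label into both positions wins every bet, and the first position is never checked. Theorem 2.2 excludes all such manipulations at once.

## 3. Case Studies

### 3.1 Testing a Mean: A Matching Lower Bound

Let $\gamma\le1/4$, $n\ge25/\gamma$ and $\Delta=5\sqrt{\gamma/n}$. We test $Y\sim\mathrm{Bern}(\gamma+\Delta)$ against $Y\sim\mathrm{Bern}(\gamma)$. By Chebyshev's inequality, thresholding the mean of $n$ labels at $\gamma+\Delta/2$ detects the alternative.

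**Proposition 3.1.** *Let $0\le\eta\le\gamma$ and $\alpha<1/4$. Consider any procedure that sees finitely many predictions and collects labels adaptively. Suppose it has level $\alpha$ for all i.i.d. predictors, and power at least $1/2$ for those with error rate $\eta$. Then, under the alternative and for one such predictor, its expected number of labels is at least*
$$\Big(\frac1{20}\sqrt{\frac n\gamma}+\frac{\eta\, n}{100\,\gamma}\Big)\log\frac1{4\alpha}.$$

For binary labels, Theorem 2.1 is therefore optimal in $n$, $\gamma$ and $\alpha$. Its error tolerance is also the largest order compatible with its label budget. In this minimax sense, no test is harder to power with predictions than the test of a mean. We do not prove a matching upper bound for larger error rates.

### 3.2 Calibration and Conditional Independence: Arbitrary Covariates

If $p$ is the output of a probabilistic classifier, $H_0$ says that its probabilities are correct. If $Z=(Z',Z'')$ and $p$ is the known law of $Y$ given $Z''$, then $H_0$ is the model-X hypothesis that $Y$ is independent of $Z'$ given $Z''$.

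In both cases $\phi$ may search over any family of subgroups or train any model on its $n$ labels. Theorem 2.1 takes the square root of that entire cost, including the labels spent on training.

### 3.3 Unions of Nulls: Where the Savings End

Theorem 2.1 cannot extend to all composite nulls. Let $Z$ be uniform on $q$ groups. Under the alternative, all labels are fair. Under the null, one unspecified group has mean $1/4$ instead. Then $O(q\log q)$ labelled samples suffice.

Suppose the predictions are fair in both cases, and are correct except within the exceptional group. Under the alternative, a procedure with $M$ labels visits some group with probability at most $M/q$. Its power therefore exceeds its level by at most $M/q$, so order $q$ labels are needed.

## Impact Statement

These results are theoretical. They bear on how cheaply one can check conclusions that rest on annotations supplied by an interested party.

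## References

- Aaronson, S. Quantum certificate complexity. *J. Comput. Syst. Sci.*, 2008.
- Ahlswede, R. and Gács, P. Spreading of sets in product spaces and hypercontraction of the Markov operator. *Ann. Probab.*, 1976.
- Anantharam, V., Gohari, A., Kamath, S., and Nair, C. On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover. arXiv:1304.6133, 2013.
- Angelopoulos, A., Bates, S., Fannjiang, C., Jordan, M., and Zrnic, T. Prediction-powered inference. *Science*, 2023.
- Austin, T. Measure concentration and the weak Pinsker property. *Publ. Math. IHÉS*, 2018.
- Bashari, M., Lee, Y., Lotan, R., Dobriban, E., and Romano, Y. General synthetic-powered inference. arXiv:2509.20345, 2025.
- Blanc, G. and Valiant, G. Adaptive and oblivious statistical adversaries are equivalent. *STOC*, 2025.
- Bobkov, S., Gentil, I., and Ledoux, M. Hypercontractivity of Hamilton–Jacobi equations. *J. Math. Pures Appl.*, 2001.
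- Canonne, C., Hopkins, S., Li, J., Liu, A., and Narayanan, S. The full landscape of robust mean testing. *FOCS*, 2023.
- Cao, Y. The cost of selective labeling in sequential risk monitoring. arXiv:2611.00576, 2026.
- Cordero-Erausquin, D., Gangbo, W., and Houdré, C. Inequalities for generalized entropy and optimal transportation. *Contemp. Math.*, 2004.
- Csillag, D., Struchiner, C. J., and Goedert, G. T. Prediction-powered e-values. *ICML*, 2025.
- Eldan, R. Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. *GAFA*, 2018.
- Gangbo, W. and McCann, R. The geometry of optimal transportation. *Acta Math.*, 1996.
- Goldwasser, S., Rothblum, G., Shafer, J., and Yehudayoff, A. Interactive proofs for verifying machine learning. *ITCS*, 2021.
- Gozlan, N., Roberto, C., Samson, P.-M., and Tetali, P. Kantorovich duality for general transport costs and applications. *J. Funct. Anal.*, 2017.
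- Lindeman, M. and Stark, P. A gentle introduction to risk-limiting audits. *IEEE Security & Privacy*, 2012.
- Marton, K. A measure concentration inequality for contracting Markov chains. *GAFA*, 1996.
- Miao, J. and Lu, Q. Task-agnostic machine-learning-assisted inference. arXiv:2405.20039, 2024.
- Nelson, E. The free Markoff field. *J. Funct. Anal.*, 1973.
- Otto, F. and Villani, C. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.*, 2000.
- Shafer, G. and Vovk, V. *Game-Theoretic Foundations for Probability and Finance*. Wiley, 2019.
- Talagrand, M. Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS*, 1995.
- Tenzer, Y., Tolochinsky, E., and Romano, Y. Semi-supervised hypothesis testing by betting on predictions. arXiv:2605.28533, 2026.
- Verdú, S. Mismatched estimation and relative entropy. *IEEE Trans. Inf. Theory*, 2010.
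- Villani, C. *Optimal Transport: Old and New*. Springer, 2009.
- Zhou, D., Xie, J., and Liu, Y. Optimal labelling designs for sequential decisions on language model updates. arXiv:2611.29416, 2026.
- Zrnic, T. and Candès, E. Active statistical inference. *ICML*, 2024.

## A. Proofs

### A.1 The transport inequality

We split $\mu$ into pieces whose scores have light tails after Gaussian smoothing, and apply optimal transport to each piece. Marton's cost still controls the coupling after we condition on the piece. The information carried by the choice of piece cancels by data processing.

Fix $s=1/32$. For a law $\lambda$ on $\Omega$, draw $x\sim\lambda$ and let $\zeta_t=tx+W_t$, where $W$ is an independent standard Brownian motion in $\mathbb R^N$. Write $\lambda_t$ for the law of $\zeta_t$. Its density relative to $U_t$ is $\sum_x\lambda(x)e^{x\cdot\zeta}/\prod_i\cosh\zeta_i$. The gradient of the logarithm of this density, evaluated at $\zeta_t$, is the *score*
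$$v_i(t)=\mathbb E[x_i\mid\zeta_t]-\tanh\zeta_{t,i}.$$
For a mixture $\bar P=\sum_ja_jP^j$ and any law $P'$, we will use the identity
$$\sum_ja_j\mathrm{KL}(P^j\Vert P')=\mathrm{KL}(\bar P\Vert P')+\sum_ja_j\mathrm{KL}(P^j\Vert\bar P).\tag2$$

Call $\lambda$ *contracting* if $\mathrm{KL}(\sigma_{2s}\Vert\lambda_{2s})\le\frac12\mathrm{KL}(\sigma\Vert\lambda)$ for every law $\sigma\ll\lambda$. The first lemma uses the concave-envelope description of such inequalities (Anantharam et al., 2013). Related decompositions appear in Austin (2018) and Eldan (2018).

**Lemma A.1.** *Every $\mu$ is a finite mixture $\sum_ja_j\mu^j$ of contracting laws with $\sum_ja_jH(\mu^j)\le2H(\mu)$.*

*Proof.* The laws $\mathcal N(\pm2s,2s)$ are at total variation distance at most $\sqrt{2s}=1/4$. So $\zeta_{2s}$ can be simulated from a random subset of the coordinates of $x$, each included independently with probability $1/4$. Data processing and Shearer's inequality give $\mathrm{KL}(\lambda_{2s}\Vert U_{2s})\le H(\lambda)/4$. Hence the continuous function
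$$\psi(\lambda)=\mathrm{KL}(\lambda_{2s}\Vert U_{2s})-\tfrac12H(\lambda)$$
satisfies $-H/2\le\psi\le-H/4$.

Choose a finite decomposition of $\mu$, with positive weights, that maximizes $\sum_ja_j\psi(\mu^j)$. One exists because the convex hull of the graph of $\psi$ is compact. Comparing with the trivial decomposition gives $\frac14\sum_ja_jH(\mu^j)\le\frac12H(\mu)$.

Now let $\lambda=\mu^j$ and $\sigma\ll\lambda$. For small $t>0$, write $\lambda=t\sigma+(1-t)\sigma'$ with $\sigma'$ a probability law. Splitting $\lambda$ in this way cannot increase the objective. By (2),
$$t\,\mathrm{KL}(\sigma_{2s}\Vert\lambda_{2s})\le\tfrac t2\,\mathrm{KL}(\sigma\Vert\lambda)+\tfrac12\mathrm{KL}(\sigma'\Vert\lambda).$$
The last term is $O(t^2)$. Divide by $t$ and let $t\to0$. ∎

We need three Gaussian facts. Let $g,g'$ be independent standard Gaussian vectors, let $\Phi$ be the standard normal distribution function, and let $S'$ be a Borel set of Gaussian measure in $(0,1)$.

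- **(G1)** The map $z\mapsto\Phi^{-1}(\mathbb P[z+g'\in S'])$ is $1$-Lipschitz, by the Neyman–Pearson lemma.
- **(G2)** A $1$-Lipschitz function of $g$ has variance at most $1$, and exceeds its mean by $t\ge0$ with probability at most $e^{-t^2/2}$.
- **(G3)** $\mathbb E\big[\mathbb P[g+g'\in S'\mid g]^2\big]\le\mathbb P[g+g'\in S']^{4/3}$, by hypercontractivity (Nelson, 1973).

**Lemma A.2.** *Let $\lambda$ be contracting, and let $G$ be a function of $\zeta_{2s}$ with $\mathbb EG^2=\beta^2<\infty$. Then for every $R>0$,*
$$\mathbb E\big(|\mathbb E[G\mid\zeta_s]|-R\beta\big)_+^2\le C\beta^2R^{-1/22}.$$

*Proof.* For a Borel set $S$, put $a=\mathbb P[\zeta_s\in S]$ and $q=\mathbb P[\zeta_s\in S\mid\zeta_{2s}]$. We first show that
$$\mathbb Eq^2\le Ca^{46/45}.\tag3$$
We may assume $0<a<1$. Write $\zeta_{2s}=2sx+\sqrt{2s}\,g$ and $\zeta_s=sx+\sqrt{s/2}\,(g+g')$. Put $r(x)=\mathbb E[q\mid x]$ and $h(x)=\mathbb E[\log q\mid x]$.

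Fix $x$. By (G1), $u=\Phi^{-1}(q)$ is a $1$-Lipschitz function of $g$. Let $M=\max(0,-\mathbb E[u\mid x])$. If $M>0$, then (G2) gives
$$r(x)\le\mathbb P[u>-M/2\mid x]+\Phi(-M/2)\le2e^{-M^2/8},$$
and the final bound is trivial if $M=0$. Also, $-\log\Phi(u)\le2+u_-^2$, and $\mathbb E[u_-^2\mid x]\le M^2+1$ by (G2). Thus $h(x)\ge-3-M^2$. Together these bounds give $r^{16}\le Ce^{2h}$.

For any $\sigma\ll\lambda$, the variational formula for relative entropy and contraction give
$$\mathbb E_\sigma h\le\log a+\mathrm{KL}(\sigma_{2s}\Vert\lambda_{2s})\le\log a+\tfrac12\mathrm{KL}(\sigma\Vert\lambda).$$
Taking $\sigma\propto e^{2h}\lambda$ yields $\mathbb E_\lambda e^{2h}\le a^2$, so $\mathbb Er^{16}\le Ca^2$. By (G3) and Hölder's inequality,
$$\mathbb Eq^2\le\mathbb Er^{4/3}\le(\mathbb Er)^{44/45}(\mathbb Er^{16})^{1/45}\le Ca^{46/45}.$$
This proves (3).

Assume $\beta>0$, and apply (3) to the event $\{|\mathbb E[G\mid\zeta_s]|>t\beta\}$. Its probability $a$ satisfies
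$$t\beta a\le\mathbb E[|G|\,q]\le C\beta a^{23/45},$$
so $a\le Ct^{-2-1/22}$. Integrating this tail bound over $t>R$ proves the lemma. ∎

**Lemma A.3.** *If $\lambda$ is contracting and $R>0$, there is a deterministic $w\in[0,\infty)^N$ with*
$$|w|^2\le CR^2H(\lambda),\qquad\sum_i\mathbb E(|v_i(s)|-w_i)_+^2\le CR^{-1/22}H(\lambda).$$

*Proof.* Let $0<t<t'\le t+1/2$. Since $\tanh$ is increasing and $1$-Lipschitz,
$$\mathbb E[\tanh\zeta_{t',i}\mid x,\zeta_t]=c_0(\zeta_{t,i})+c_1(\zeta_{t,i})\,x_i,\qquad 0\le c_1\le t'-t,$$
for functions $c_0,c_1$ that do not depend on $\lambda$. Under the uniform prior, $\tanh\zeta_{t,i}$ is the posterior mean of $x_i$ and hence a martingale. Therefore $c_0+c_1\tanh=\tanh$. Under $\lambda$, the posterior mean $\mathbb E[x_i\mid\zeta_t]$ is a martingale, so $\mathbb E[v_i(t')\mid\zeta_t]=(1-c_1)v_i(t)$. In particular,
$$|v_i(t)|\le2\,\big|\mathbb E[v_i(t')\mid\zeta_t]\big|.\tag4$$

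Girsanov's theorem gives the mismatched estimation identity (Verdú, 2010)
$$\mathrm{KL}(\lambda_t\Vert U_t)=\tfrac12\int_0^t\mathbb E|v(u)|^2\,du .$$
Its left side is at most $H(\lambda)$. By (4), $\mathbb E|v(2s)|^2\le4\,\mathbb E|v(u)|^2$ for $u\in[2s,3s]$. Hence the numbers $\beta_i^2=\mathbb Ev_i(2s)^2$ sum to at most $8H(\lambda)/s$.

Take $w_i=2R\beta_i$. The result follows from (4) with $(t,t')=(s,2s)$ and Lemma A.2 with $G=v_i(2s)$. ∎

The next lemma is a variant of the HWI inequality of Otto & Villani (2000). Its proof follows the method of Cordero-Erausquin et al. (2004).

**Lemma A.4.** *Let $P=\lambda_s$, and let $P'$ have a bounded density and a finite second moment. For any coupling $(\zeta,\zeta')$ of $P$ and $P'$, and any $w\in[0,\infty)^N$,*
$$\mathrm{KL}(P\Vert U_s)\le\mathrm{KL}(P'\Vert U_s)+\sum_iw_i\,\mathbb E|\zeta_i-\zeta_i'|+\tfrac12\sum_i\mathbb E(|v_i(s)|-w_i)_+^2 .$$

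*Proof.* Identify laws with their densities. We have $U_s=e^{-V}$ with $31\,I\preceq\nabla^2V\preceq32\,I$, and the score is $v=\nabla\log P+\nabla V$. For $\epsilon>0$, consider the cost
$$c(z)=\sum_iw_i\sqrt{z_i^2+\epsilon^2}+\epsilon|z|^2 .$$
It is smooth, and its Hessian lies between two positive multiples of $I$.

We use the following standard facts about such costs (Gangbo & McCann, 1996; Villani, 2009, Chapters 10–11). The optimal coupling of $P$ and $P'$ is given by a map $\Theta(z)=z+b(z)$ with $b=-\nabla c^*(\nabla\varphi)$. Here $c^*$ is the convex conjugate, and $\varphi$ is a finite infimum of translates of $c$ plus constants. In particular, the distributional Hessian of $\varphi$ is bounded above. For almost every $z$, the function $c(\cdot-\Theta(z))-\varphi$ is minimized at $z$, and
$$P(z)=P'(\Theta(z))\,|\det\nabla\Theta(z)|,$$
with derivatives in Alexandrov's sense.

The minimum property gives $\nabla^2\varphi(z)\preceq\nabla^2c(z-\Theta(z))$. So $\nabla\Theta=(\nabla^2c)^{-1}(\nabla^2c-\nabla^2\varphi)$ is a product of a positive definite and a positive semidefinite matrix. Its eigenvalues are nonnegative, and hence $\log\det\nabla\Theta\le\operatorname{div}b$.

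Next, $\mathbb E_P\operatorname{div}b\le-\mathbb E_P[b\cdot\nabla\log P]$. To see this, mollify $\varphi$. The resulting vector fields converge to $b$ almost everywhere and locally boundedly. Their divergences are uniformly bounded below and converge almost everywhere to $\operatorname{div}b$. Integrate by parts against $P$ times a smooth cutoff, and apply Fatou's lemma. The cutoff can then be removed because $b$ and $\nabla\log P$ lie in $L^2(P)$.

Combining these facts,
$$\mathrm{KL}(P'\Vert U_s)-\mathrm{KL}(P\Vert U_s)=\mathbb E_P\big[-\log\det\nabla\Theta+V(\Theta)-V\big]\ \ge\ \mathbb E_P\big[v\cdot b+\tfrac12|b|^2\big].$$
In each coordinate,
$$|v_i||b_i|-\tfrac12b_i^2\le w_i|b_i|+\tfrac12(|v_i|-w_i)_+^2 .$$
Finally, optimality gives $\mathbb E_P\sum_iw_i|b_i|\le\mathbb E_Pc(b)\le\mathbb Ec(\zeta-\zeta')$. Let $\epsilon\to0$. ∎

**Lemma A.5.** *Let $\rho_0=2\Phi(\sqrt s)-1$, which exceeds $e^{-2}$. For every $N$ and all $\mu,\nu$,*
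$$H(\mu T_{\rho_0})\le H(\nu)+C\,H(\mu)^{45/46}\,\mathcal M(\mu,\nu)^{1/46}.$$

*Proof.* Write $\mathcal M=\mathcal M(\mu,\nu)$. The claim is immediate if $\mathcal M=0$ or $H(\mu)=0$.

Take a coupling $(x,y)$ that attains $\mathcal M$, and put $\zeta=sx+W_s$ and $\zeta'=sy+W_s$. Let $\bar K$ be the conditional law of $\zeta'$ given $\zeta$, and define
$$\omega_i(\zeta)=\mathbb E\big[|\zeta_i-\zeta_i'|\ \big|\ \zeta\big]=2s\,\mathbb P[x_i\ne y_i\mid\zeta].$$
Since $\zeta$ and $y$ are independent given $x$, Jensen's inequality gives $\mathbb E|\omega(\zeta)|^2\le\mathcal M$.

Decompose $\mu$ by Lemma A.1 and form a new Markov chain. Draw $J$ with probabilities $a_j$, then $\zeta\sim\mu^J_s$, then $\zeta'\sim\bar K(\cdot\mid\zeta)$. The marginal laws of $\zeta$ and $\zeta'$ are still $\mu_s$ and $\nu_s$.

Given $J=j$, the law of $\zeta'$ is $\mu_s^j\bar K\le\nu_s/a_j$, so Lemma A.4 applies. Use it with the weights of Lemma A.3, and put $\omega^j=\mathbb E[\omega(\zeta)\mid J=j]$. We obtain
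$$\mathrm{KL}(\mu^j_s\Vert U_s)\le\mathrm{KL}(\mu_s^j\bar K\Vert U_s)+CR\sqrt{H(\mu^j)}\,|\omega^j|+CR^{-1/22}H(\mu^j).$$

Average over $j$. We have $\sum_ja_j|\omega^j|^2\le\mathcal M$ and $\sum_ja_jH(\mu^j)\le2H(\mu)$. By (2) and Cauchy–Schwarz,
$$\mathrm{KL}(\mu_s\Vert U_s)+I(J;\zeta)\le\mathrm{KL}(\nu_s\Vert U_s)+I(J;\zeta')+CR\sqrt{H(\mu)\mathcal M}+CR^{-1/22}H(\mu),$$
where $I(\cdot\,;\cdot)$ is mutual information.

Data processing gives $I(J;\zeta')\le I(J;\zeta)$ and $\mathrm{KL}(\nu_s\Vert U_s)\le H(\nu)$. It also gives $H(\mu T_{\rho_0})\le\mathrm{KL}(\mu_s\Vert U_s)$, because the signs of $\zeta$ have law $\mu T_{\rho_0}$. Choosing $R=(H(\mu)/\mathcal M)^{11/23}$ finishes the proof. ∎

**Proof of Theorem 2.2.** We first record how noise acts on the right-hand side:
$$H(\nu T_\rho)\le\rho^2H(\nu),\qquad\mathcal M(\mu T_\rho,\nu T_\rho)\le2\rho^2\mathcal M(\mu,\nu).\tag5$$
The first bound is the strong data processing inequality for the binary symmetric channel (Ahlswede & Gács, 1976).

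For the second, take an optimal pair $(x,y)$ and apply the same replacements to both, obtaining $(\tilde x,\tilde y)$. Then
$$\mathbb P[\tilde y_i\ne\tilde x_i\mid x,\tilde x]=\mathbb P[y_i\ne x_i\mid x]\cdot\frac{2\rho}{1+\rho}\,\mathbf 1[\tilde x_i=x_i].$$
Given $x$, the second factor has mean square $2\rho^2/(1+\rho)$. Jensen's inequality now gives (5).

Put $\Xi=H(\nu)+\mathcal M(\mu,\nu)+1/N$ and
$$h(\rho)=\max\Big\{1,\ \frac{H(\mu T_\rho)}{\rho^2\,\Xi}\Big\}.$$
Since $H(\mu)\le N$, (5) gives $h(\rho)\le N^2$ for all $\rho\in(0,1]$. Applying Lemma A.5 to $\mu T_\rho$ and $\nu T_\rho$, and using (5), gives $h(\rho_0\rho)\le C\,h(\rho)^{45/46}$ with $C\ge1$. Iterating, for every $\rho\le\rho_0^j$,
$$\log h(\rho)\le2e^{-j/46}\log N+46\log C .$$
Take $j=\lceil46\log\log N\rceil$. The right side is then bounded by an absolute constant, and $\rho_0^j\ge(\log N)^{-100}$ for $N\ge16$. ∎

### A.2 The dual form

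We pass to a weak infimum-convolution inequality, in the spirit of Gozlan et al. (2017).

**Lemma A.6.** *If $F>0$ and $\mathbb E_UF\le1$, there is $f:\Omega\to\mathbb R$ with $\mathbb E_Ue^f=1$ such that, for every $x$ and every law $\kappa$,*
$$\mathbb E_\kappa f+|\delta(x,\kappa)|^2\ \ge\ \frac{(T_\rho\log F)(x)}{\Lambda}-\frac1N.\tag6$$

*Proof.* Put $g=(T_\rho\log F)/\Lambda$. For a joint law of $(x,y)$ with marginals $\mu,\nu$ and kernel $K$, define
$$\Psi=H(\nu)+\mathbb E_\mu|\delta(x,K(\cdot\mid x))|^2-\mathbb E_\mu g .$$
The middle term is continuous and convex in the joint law. The variational formula gives $\Lambda\mathbb E_\mu g\le H(\mu T_\rho)$, so $\Psi\ge-1/N$ by Theorem 2.2.

Take a minimizer, with value $\Psi^*$ and second marginal $\nu^*$. This marginal has full support, since otherwise some directional derivative would be $-\infty$. Put $f=\log(\nu^*/U)$.

Move from the minimizer toward the joint law that fixes $x$ and draws $y\sim\kappa$. The directional derivative is nonnegative. By convexity of the middle term, it is at most
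$$\mathbb E_\kappa f+|\delta(x,\kappa)|^2-g(x)-\Psi^*.$$
This proves (6). ∎

**Proof of Corollary 2.3.** Apply Lemma A.6 to $F=\frac12+\mathbf 1_B/(2U(B))$. If $T_\rho\mathbf 1_B(x)\ge1/2$, then
$$(T_\rho\log F)(x)\ge\tfrac12\log\tfrac1{U(B)}-\log2\ge\tfrac14\log\tfrac1{U(B)}.$$
So the right side of (6) is at least $4D^2-1/N\ge2D^2$.

Let $A=\{f\le D^2\}$. Markov's inequality gives $U(A)\ge1-e^{-D^2}$. For $\kappa$ supported on $A$, (6) gives $|\delta(x,\kappa)|\ge D$. ∎

**Proof of Theorem 2.4.** Take $f$ from Lemma A.6, and let $f_+$ be its positive part. For each $x$, let $\kappa^*$ minimize $\mathbb E_\kappa f_++|\delta(x,\kappa)|^2$. Put $\delta^*=\delta(x,\kappa^*)$ and $S(x)=\mathbb E_{\kappa^*}f_++2|\delta^*|^2$. First-order optimality gives
$$S(x)\le f_+(y)+2\sum_{i:y_i\ne x_i}\delta_i^*\qquad\text{for all }y .$$

Collect label $i$ independently with probability $1-e^{-2\Lambda\delta_i^*}$. Report $E^{\rm ppi}=2^{-\Lambda}e^{\Lambda S(x)}$ if no error is found, and $0$ otherwise.

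For any $x$ and $y$, the last display gives $\mathbb E[E^{\rm ppi}\mid x,y]\le2^{-\Lambda}e^{\Lambda f_+(y)}$. Since $\mathbb E_Ue^{f_+}\le2$ and $\Lambda\le1$, Jensen's inequality proves validity.

Now let $x=y$. By (6),
$$\log E^{\rm ppi}\ge (T_\rho\log F)(y)-\Lambda(\log2+1/N),$$
and $\log 2+1/N\le1$. Since $2|\delta^*|^2\le S(x)$, the expected number of labels is at most
$$2\Lambda\sqrt N\,|\delta^*|\le\sqrt{2\Lambda N\cdot\Lambda S(x)}\le\sqrt{2\Lambda N(\Lambda+\log E^{\rm ppi})}.\qquad∎$$

### A.3 The square-root law for tests

Choose $C_2$ large enough that $N\ge N_0$ and $\rho\le(\log N)^{-100}$. Then $D_0\ge2$ and $m=\lceil4\sqrt{8C_0C_1\bar n}\rceil$, which gives the stated budgets. By averaging over permutations, we may assume that $\phi$ is symmetric.

For a bounded function $h(z,\ell)$, define a function of $(z,L,b)$, with $b=\pm1$, by
$$\Gamma h(z,L,b)=\sum_\ell p(\ell\mid z)h(z,\ell)+\frac{2kb}{\rho}\Big(h(z,L)-\frac1k\sum_\ell h(z,\ell)\Big).$$
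Let $\Gamma^{\otimes n}$ apply this operator in each of $n$ arguments. Given $(Z_i,L_i)_{i\le N}$, define
$$S(b)=\binom Nn^{-1}\sum_{|I|=n}(\Gamma^{\otimes n}\phi)\big((Z_i,L_i,b_i)_{i\in I}\big),\qquad B=\{b\in\Omega:S(b)>\tfrac12\}.\tag7$$

**Lemma A.7.** *Let $(Z_i,Y_i')$ be i.i.d. with a law $Q'$ satisfying $Q'(\ell\mid z)\ge\gamma/2$. Let $b$ be obtained by applying $T_\rho$ to $(\mathrm{bit}_i(Y_i'))_{i\le N}$. Then $\mathbb ES(b)=\mathbb E_{Q'^n}\phi$ and $\operatorname{Var}S(b)\le4.5/C_1$.*

*Proof.* For a single unit, $\mathbb E[b\mid Z,L,Y']=\frac\rho2(\mathbf 1[Y'=L]-p(L\mid Z))$. Averaging over $L$ gives $\mathbb E[\Gamma h\mid Z,Y']=h(Z,Y')$. Also $\Gamma1=1$, and
$$\mathbb E(\Gamma h)^2\le\Big(2+\frac{8k}{\rho^2}\Big)\,\mathbb E\sum_\ell h(Z,\ell)^2\le K\,\mathbb E_{Q'}h^2,\qquad K=\frac{18k}{\gamma\rho^2}.$$

Let $\phi_j$ be the order-$j$ kernel in the Hoeffding decomposition of $\phi$ under $Q'$. By the three properties above, $\Gamma^{\otimes j}\phi_j$ is the corresponding kernel of $\Gamma^{\otimes n}\phi$, and its second moment is at most $K^j\mathbb E\phi_j^2$. Since $nK/N=18/C_1\le1$, the variance formula for U-statistics gives
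$$\operatorname{Var}S\le\sum_{j=1}^n\frac{\binom nj^2}{\binom Nj}K^j\,\mathbb E\phi_j^2\le\frac{nK}N\sum_{j=1}^n\binom nj\mathbb E\phi_j^2=\frac{18}{C_1}\operatorname{Var}\phi\le\frac{4.5}{C_1}.\qquad∎$$

**Proof of Theorem 2.1(i).** Condition on all covariates and all $L_i$. Under $H_0$, the true bits $y_i=\mathrm{bit}_i(Y_i)$ are independent and fair, and each batch's set $A$ is fixed. Let $G_j$ indicate that $y\notin A$ in batch $j$. These indicators are independent, with means at most $e^{-D_0^2}\le1/32$ by Corollary 2.3.

Now condition also on all labels, all $V_i$, and everything that precedes audit $j$. Suppose $G_j=0$ and the audit is run. By (1), each draw finds a differing bit, and hence a wrong prediction, with probability at least $D_0/\sqrt N$. So the event that batch $j$ passes with $G_j=0$ has conditional probability at most $e^{-4}\le1/32$.

Using extra randomness, enlarge this event to one of conditional probability exactly $1/32$, with indicator $G_j'$. The $G_j'$ are then i.i.d. and independent of the $G_j$. On every path,
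$$E_r^{\rm ppi}\le\prod_{j\le r}\Big(\tfrac12+8\max(G_j,G_j')\Big).$$
The factors on the right are independent and have means at most $1$. Taking expectations and applying Ville's inequality proves (i). ∎

**Proof of Theorem 2.1(ii).** Put $\eta=1/(20m)$. We bound the three ways in which a batch can fail.

*The region $B$ is large.* Apply Lemma A.7 with $Q'=Q_0$. In this case $b$ is uniform given $(Z_i,L_i)_i$, and $\mathbb ES\le1/3$. Chebyshev's inequality gives $\mathbb E\,U(B)\le162/C_1$. By Markov's inequality, $\mathbb P[U(B)>1/16]\le0.03$.

*The predictions show no robust evidence.* Let $\hat Q$ be the law of $(Z,\hat Y)$. Since $m\ge\sqrt{n/\gamma}\ge1/\gamma$, we have $\hat Q(\ell\mid z)\ge\gamma-\eta\ge\gamma/2$. Also,
$$\mathrm{KL}(\hat Q\Vert Q)\le\chi^2(\hat Q\Vert Q)\le2\eta^2/\gamma .$$
Pinsker's inequality gives $\mathbb E_{\hat Q^n}\phi\ge2/3-1/20\ge7/12$. Lemma A.7 with $Q'=\hat Q$ and Chebyshev's inequality then give $\mathbb E[1-T_\rho\mathbf 1_B(x)]\le648/C_1$. Hence $\mathbb P[T_\rho\mathbf 1_B(x)<1/2]\le0.02$.

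Outside these two events, Corollary 2.3 applies and gives $d(x,A)\ge D_0$.

*The audit finds an error.* Given $(Z_i,L_i,Y_i,\hat Y_i)$, each value of $x_i$ has probability between $1/4$ and $3/4$. By Bayes' rule and independence across units,
$$\mathbb P\big[\hat Y_i\ne Y_i\mid(Z_j,L_j,x_j)_{j\le N}\big]\le3\eta .$$
The audited indices depend only on these conditioning variables and fresh randomness. So the audit finds an error with probability at most $3\eta m=0.15$.

The batches therefore pass independently, each with probability at least $3/4$. Each factor $e$ satisfies $\mathbb E\log e\ge\frac34\log\frac{17}2-\frac14\log2>1$ and $\mathbb E[1/e]\le0.6$. Thus $\mathbb P[E_r^{\rm ppi}<1/\alpha]\le0.6^r/\alpha$, which is at most $\alpha$ for $r\ge4\log(1/\alpha)$. ∎

### A.4 The remaining propositions

**Proof of Proposition 2.5.** We combine the debiased factor of Csillag et al. (2025) with a half-stakes argument familiar from game-theoretic probability (Shafer & Vovk, 2019).

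Write $W_t=(1+E_t)/2=\prod_{i\le t}(1+g_i)$, where
$$g_i=\frac{E_{i-1}}{1+E_{i-1}}\,(e_i-1)>-1 .$$
Let $W_t'=\prod_{i\le t}(1+g_i/2)$. Then $(W_t+W_t')/2$ has factors $u_t=1+\theta_tg_t$ with predictable $\theta_t\in[1/2,1]$. Each $u_t$ is a positive e-value for $\mathcal P$.

Evaluate these functions on the *predicted* history, and suppress $Z_t$ from the notation. Collect label $t$ when $\xi_t=1$, where $\xi_t\sim\mathrm{Bern}(\pi_t)$, and multiply the e-value by $e_t^{\rm ppi}$:
$$\pi_t=1-\frac{\min_\ell u_t(\ell)}{u_t(\hat Y_t)},\qquad e_t^{\rm ppi}=u_t(\hat Y_t)+\frac{\xi_t}{\pi_t}\big(u_t(Y_t)-u_t(\hat Y_t)\big).$$
The correction is omitted if $\pi_t=0$. This factor is nonnegative, and its mean over $\xi_t$ is at most $u_t(Y_t)$. So the product is a test supermartingale. With correct predictions it equals $(W_t+W_t')/2\ge E_t/4$.

For all $g>-1$,
$$\log(1+g/2)-\tfrac12\log(1+g)=\tfrac12\log\Big(1+\frac{g^2}{4(1+g)}\Big)\ge\frac{\min(1,g^2)}{18}.$$
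Before the stopping time $\tau$, we have $W_t'\le2/\alpha$ and $W_t\ge1/2$. Summing over $t<\tau$, and bounding the last term by $1$, gives
$$\sum_{t\le\tau}\min(1,g_t(Y_t)^2)\le18\log(3/\alpha).$$
Since $\pi_t\le2\min(1,\max_\ell|g_t(\ell)|)$, the assumption on label probabilities gives $\mathbb E\sum_{t\le\tau}\pi_t^2\le72\log(3/\alpha)/\gamma$. Cauchy–Schwarz finishes the proof. ∎

**Proof of Proposition 3.1.** Under both hypotheses, let $\hat Y\sim\mathrm{Bern}(\gamma-\eta)$, and let $Y=1$ whenever $\hat Y=1$. Give the event $\{\hat Y=0,\,Y=1\}$ probability $\eta$ under the alternative and $\eta+\Delta$ under the null.

The predictions have the same law in both cases. Bounding relative entropy by $\chi^2$, each collected label adds at most
$$\frac{\Delta^2}{(\eta+\Delta)(1-\gamma-\Delta)}\le\frac{2\Delta^2}{\eta+\Delta}$$
to the relative entropy of the alternative transcript with respect to the null transcript. By data processing, the total must be at least $\frac12\log\frac1{4\alpha}$. So the expected number of labels is at least $\frac{\eta+\Delta}{4\Delta^2}\log\frac1{4\alpha}$. Substituting $\Delta=5\sqrt{\gamma/n}$ gives the claim. ∎

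## B. Additional Results

The amount of noise in Theorem 2.2 cannot be independent of the dimension.

**Proposition B.1.** *Let $N=b\,4^b$ for a positive integer $b$. If the inequality of Theorem 2.2 holds for all $\mu,\nu$ with a fixed constant $C_0$, then $\rho=O(1/\sqrt{\log N})$.*

*Proof.* Split the coordinates into $4^b$ blocks of length $b$. Under $\mu$, let the blocks be independent and uniform on the strings other than all ones. Overwriting each block by all ones with probability $2^{-b}$ produces $U$. Hence $\mathcal M(\mu,U)\le N4^{-b}=b$.

After noise, each block has density
$$\frac{1-2^{-b}\prod_i(1+\rho y_i)}{1-2^{-b}}\le2$$
with respect to the uniform law. Its relative entropy is therefore at least a quarter of its $\chi^2$ divergence. Summing over blocks gives $H(\mu T_\rho)\ge\frac14\big((1+\rho^2)^b-1\big)$.

The inequality with $\nu=U$ then requires $(1+\rho^2)^b-1\le4C_0\rho^2(b+1)$, which forces $\rho^2b=O(1)$. ∎
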